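\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\Hal}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Bootstrap Halpern Algorithm and the Optimal Cost\\ of Finding the Nearest Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mini-batch stochastic Halpern algorithm approximates the fixed point of a mean of nonexpansive mappings that is nearest to a given point. We determine the dimension-free cost of this task under an arbitrary error bound when the noise at the solution is symmetric. Under a linear error bound, accuracy $\eps$ costs $\Theta(\eps^{-5})$ evaluations. In contrast, the mini-batch Halpern algorithm needs $\Omega(\eps^{-6})$ evaluations for every choice of step and batch sizes, and so does every method that evaluates each sample once. Under a H\"older error bound with exponent $\gamma$, the optimal cost is $\Theta(\eps^{-4/\gamma-4/(3+\gamma)})$. It is attained by a new algorithm that evaluates each sample at most twice and uses sign-flip resampling to steer its sampling error into directions normal to the fixed point set. The matching lower bound holds for all randomized algorithms, already for gradient mappings with additive Gaussian noise. The algorithm extends to asymmetric noise at an additive cost, which cannot be removed in general.
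\end{abstract}

\section{Introduction}

\subsection{Approximation of the nearest fixed point}
A nonexpansive mapping $T\colon\RR^d\to\RR^d$ may have many fixed points. Given an anchor $x_0$, one of them is singled out by the problem
\begin{equation}\label{eq:prob}
\text{minimize } f_0(x):=\tfrac12\|x-x_0\|^2 \quad\text{subject to } x\in\mathrm{Fix}(T).
\end{equation}
Special cases include best approximation from an intersection of convex sets and the search for a minimum-norm minimizer of a convex loss. The Halpern algorithm \cite{halpern}
\[
x_{k+1}=\alpha_kx_0+(1-\alpha_k)T(x_k)
\]
converges to the solution $\xs$ of \eqref{eq:prob} for suitable step sizes \cite{wittmann}. Its residual $\|x_k-T(x_k)\|$ can be made $O(1/k)$ \cite{lieder}. Rates for $\|x_k-\xs\|$ require an error bound. For projection-type mappings with exact evaluations, such rates were obtained in \cite{barros}.

\subsection{Stochastic fixed point approximation methods}

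\subsubsection{Methods that find the nearest fixed point}
Suppose that $T=\E[T_\xi]$ is accessible only through sampled nonexpansive mappings $T_\xi$. Iiduka \cite{iiduka} studied the algorithm
\begin{equation}\label{eq:MBH}
x_{k+1}=\alpha_kx_0+(1-\alpha_k)\frac1{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}(x_k)
\end{equation}
and proved mean-square convergence to $\xs$ for increasing batch sizes $b_k$. Convergence results are also available for stochastic Tikhonov regularization \cite{koshal} and for anchored stochastic gradient descent \cite{colao}.

\subsubsection{Methods that make the residual small}
Much more is known about the cost of achieving $\|x-T(x)\|\le\eps$. Variance-reduced Halpern algorithms were developed in \cite{cai,diak}. In Euclidean space the cost is $\eps^{-2}$ up to logarithmic factors \cite{chenluo,yang}. For general norms, \cite{bravo} gives the bound $\widetilde O(\eps^{-5})$, whose exponent is unrelated to the one found here. A small residual, however, does not tell us which fixed point is being approximated.

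\subsection{Motivation}
The reason for using \eqref{eq:MBH} is to find $\xs$ itself, so one would like to know what this costs. The rate theorem of \cite{iiduka} bounds $\min_k\E[f_0(x_k)]-f_0(\xs)$ from above. Since the iterates need not be feasible and $f_0(x_0)=0$, it does not control the distance to $\xs$.

There is also a reason to doubt that \eqref{eq:MBH} uses its samples well. A Halpern iteration with a small step size $\lambda$ approximately projects its anchor onto $\mathrm{Fix}(T)$. An error $e$ in $T$ acts as a displacement of the anchor by $e/\lambda$. Mini-batching answers this amplification by making $\|e\|$ very small. Yet only displacements \emph{along} the fixed point set change the projection. We ask whether this part of the error can be removed more cheaply, although the set is unknown, high-dimensional and possibly nonsmooth.

\subsection{Contribution}

\subsubsection{An algorithm that is polynomially faster}
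Normalize $\|x_0-\xs\|\le1$, let $\sigma^2$ bound the variance of $T_\xi(\xs)$, and assume an error bound $\operatorname{dist}(x,\mathrm{Fix}(T))\le\omega(\|x-T(x)\|)$. For an accuracy $\eps$, define $\lambda,\delta>0$ by
\begin{equation}\label{eq:scales}
\omega(\lambda)=\eps^2,\qquad \delta^3\omega(\delta)=\lambda^3\eps^4 .
\end{equation}
When the noise at $\xs$ is symmetric, Algorithm~\ref{alg:main} reaches accuracy $O(\eps)$ with
\[
O\big(\sigma^2\delta^{-2}+\lambda^{-1}\log^2(1/\lambda)\big)
\]
evaluations in every dimension (Theorem~\ref{thm:upper}). The noise need not be additive, and its law need not be known. The theorem also covers asymmetric noise, with an extra term governed by the speed of the central limit theorem.

\subsubsection{Optimality}
For every $\omega$, an order of $\sigma^2\delta^{-2}$ samples is necessary, even if the samples may be evaluated exponentially often in the dimension (Theorem~\ref{thm:lower}). The gain over \eqref{eq:MBH} requires both a second evaluation of each sample and some condition on the noise (Proposition~\ref{prop:need}). For $\omega(t)\asymp t^\gamma$, the cost is $\eps^{-p}$ with the following exponents.
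\begin{center}
\begin{tabular}{llll}
\hline
Evaluations per sample & Noise & Exponent & Case $\gamma=1$\\
\hline
two or more & symmetric & $p=4/\gamma+4/(3+\gamma)$ & $p=5$\\
one, as in \eqref{eq:MBH} & even Gaussian & $p\ge4/\gamma+2$ & $p\ge6$\\
any number & finite variance only & $p\ge4/\gamma+2$ & $p\ge6$\\
\hline
\end{tabular}
\end{center}
The first row is the main result. To the best of our knowledge, both of its bounds are new.

Several tools are borrowed. Evaluating one sample at two points is the control variate of \cite{svrg}. Differences of this kind were combined with Halpern iterations in \cite{cai,diak}, in the latter case with constant step sizes. Sign-flip resampling is classical; see \cite{arlot} for its use in high dimension. Hiding a direction from an algorithm goes back to \cite{ny}, and our use of it is close in spirit to \cite{singer}. The use of Fano's inequality for adaptive queries follows \cite{raginsky}. The new ingredients are the error-steering step of Lemma~\ref{lem:round} and the mapping of Lemma~\ref{lem:hard}.

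\subsection*{Notation and definitions}
We write $P_S$ for the metric projection onto a nonempty closed convex set $S$, $d_S$ for the distance to $S$, and $\iota_S$ for the function equal to $0$ on $S$ and $+\infty$ elsewhere. Both $P_S$ and $\Id-P_S$ are firmly nonexpansive, and $\ip{u-P_Su}{p-P_Su}\le0$ for $p\in S$. The closed ball of radius $r$ about $x$ is $B_r(x)$. For a closed proper convex function $\psi$, the point $\prox_\psi(x)$ minimizes $\psi+\frac12\|\cdot-x\|^2$. The variance of a random vector is $\Var[X]=\E\|X-\E X\|^2$, and $X$ is \emph{symmetric} if $X$ and $-X$ have the same law. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Stochastic Nearest Fixed Point Problem}

Fix $\sigma\ge0$ and a continuous, increasing, concave function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge4t$.

\begin{problem}\label{prob}
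Let $T_\xi\colon\RR^d\to\RR^d$ be a jointly measurable random mapping with mean $T$, and let $x_0\in\RR^d$. Put
\[
A_\xi=\Id-T_\xi,\quad A=\Id-T,\quad F=\mathrm{Fix}(T),\quad P=P_F .
\]
The task is to approximate $\xs=P(x_0)$ under the following assumptions.
\begin{enumerate}
\item[(A1)] [Nonexpansivity] Every $T_\xi$ is nonexpansive.
\item[(A2)] [Initial distance] $F\neq\emptyset$ and $\|x_0-\xs\|\le1$.
\item[(A3)] [Variance at the solution] The \emph{noise} $\zeta_\xi=A_\xi(\xs)$ satisfies $\E\|\zeta_\xi\|^2\le\sigma^2$.
\item[(A4)] [Error bound] $d_F(x)\le\omega(\|A(x)\|)$ for all $x$.
\end{enumerate}
\end{problem}

An algorithm knows $d,x_0,\sigma,\omega$, may be randomized, and draws independent copies of $\xi$. A \emph{call} evaluates one of the sampled mappings at a point chosen by the algorithm. A \emph{one-point algorithm}, such as \eqref{eq:MBH}, uses each sample in one call only.

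For $\eps\in(0,1/4]$, take $\lambda,\delta$ from \eqref{eq:scales} and set
\begin{equation}\label{eq:QnuR}
Q=\frac{\delta^2}{\lambda^2\eps^2},\qquad \nu=Q\lambda,\qquad R=\frac\delta\nu=\frac{\eps}{\sqrt Q}.
\end{equation}
The number $Q$ will be the factor gained over one-point algorithms. We have $\delta<\lambda\le\eps^2/4$. Concavity gives $(\delta/\lambda)\eps^2\le\omega(\delta)\le\eps^2$, so $(\delta/\lambda)^4\le\eps^2\le(\delta/\lambda)^3$. Together with \eqref{eq:scales}, this yields
\begin{equation}\label{eq:ident}
\eps^{-2/3}\le Q\le\eps^{-1},\qquad \frac{\omega(\lambda)}{\lambda}\le\frac{\omega(\delta)}{\delta}=\frac{\lambda}{\nu^2},\qquad \delta\omega(\delta)=\frac{\lambda\eps^2}{Q}.
\end{equation}

We call a block size $m\in\mathbb N$ \emph{admissible} if $m^{-1/2}(\zeta_{\xi_1}+\dots+\zeta_{\xi_m})$ can be coupled with a symmetric random vector so that their mean squared distance is at most $\sigma^2/Q^2$. For symmetric noise, $m=1$ is admissible.

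\subsection{Discussion of assumptions with examples}\label{sec:examples}
The bound in (A2) fixes the unit of length. Assumption (A3) is weaker than the uniform variance bound of \cite{iiduka}.

It is enough to have (A4) on $B=B_2(x_0)$. In that case, replace $T_\xi$ by $T_\xi P_B$. Let $x'=P_Bx$ and $t=\|x-T(x')\|$. Convexity of the norm and (A2) give
\[
t\ge\|x-\xs\|-\|x'-\xs\|\ge\|x-x'\|/3 .
\]
Hence $\mathrm{Fix}(TP_B)=F\cap B$ and $\beta:=d_F(x')\le\omega(4t)\le4\omega(t)$. The point $(Px'+\beta\xs)/(1+\beta)$ lies in $F\cap B$ and within $4\beta$ of $x'$. Thus (A4) holds globally with $17\omega$, while $\xs$ and the noise are unchanged.

By compactness, every nonexpansive mapping satisfying (A2) has an error bound on $B$ for some $\omega$; compare the moduli of regularity of \cite{kohlenbach}. One may take $\omega$ linear for piecewise affine mappings and of H\"older type for semialgebraic ones; see, e.g., \cite{borwein}.

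The following examples concern the noise.
\begin{enumerate}
\item[(E1)] Consider regression data $q=\ip{p}{x^\natural}+\eta$, where $\|p\|\le1$ and $\eta$ is symmetric, square integrable and independent of $p$. Let $\varphi$ be an even convex loss with $1$-Lipschitz derivative, and put $T_\xi(x)=x-\varphi'(\ip px-q)p$. Then $x^\natural\in F$, and the noise is symmetric by Proposition~\ref{prop:V} below. So $m=1$ is admissible.
\item[(E2)] Suppose that $\zeta_\xi$ is a linear image of independent, centered, unit-variance variables with fourth moments at most $\chi$. A normalized sum of $m$ copies of such a variable can be coupled with a standard Gaussian with mean squared distance at most $C\chi/m$ \cite{rio}. Coupling the coordinates independently shows that every $m\ge C\chi Q^2$ is admissible, in any dimension.
\item[(E3)] Suppose that $\|\zeta_\xi\|\le\beta$, as holds for every finite family of mappings. Then the normalized sum is within Wasserstein-$2$ distance $5\sqrt d\,\beta(1+\log m)/\sqrt m$ of a centered Gaussian \cite{zhai}. For each fixed problem, some $m=O(Q^2\log^2Q)$ is therefore admissible.
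\end{enumerate}

\subsection{Differences of stochastic mappings}
Define $V(x)=\Var[A_\xi(x)-\zeta_\xi]$. The next proposition shows that the noise is almost additive near the whole of $F$.

\begin{proposition}\label{prop:V}
For each $p\in F$, we have $A_\xi(p)=\zeta_\xi$ almost surely. Moreover, $V(x)\le2\|A(x)\|\,d_F(x)$ for all $x$.
\end{proposition}

\begin{proof}
Expanding (A1) and taking expectations gives
\[
\E\|A_\xi(x)-A_\xi(x')\|^2\le2\ip{A(x)-A(x')}{x-x'} .
\]
Apply this first to the pair $(p,\xs)$ and then to the pair $(x,Px)$.
\end{proof}

\section{Bootstrap Halpern Algorithm}

The basic routine is \eqref{eq:MBH} with a constant step size, a constant batch size and a control variate. Its inputs are an anchor $v$, a base point $y$, and an estimate $a$ of $A(y)$.

\begin{algorithm}[ht]
\caption{The routine $\Hal_\mu(v;y,a)$ for $0<\mu\le1/3$}\label{alg:sub}
\begin{algorithmic}[1]
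\State $\ell=\lceil\mu^{-1}\log(1/\mu)\rceil$, $z_0=v$
\For{$i=0,\dots,2\ell-1$}
\State let $\bar T_i$ be the mean of $30$ fresh samples of $T_\xi$
\State $z_{i+1}=\frac{\mu}{1+\mu}v+\frac1{1+\mu}\big(\bar T_i(z_i)-\bar T_i(y)+y-a\big)$
\EndFor
\State \Return $z_I$, where $I$ is uniform on $\{\ell,\dots,2\ell-1\}$
\end{algorithmic}
\end{algorithm}

The main algorithm uses the parameters
\begin{gather*}
K=\lceil20Q\rceil,\qquad J=\lceil10\log(1/\lambda)\rceil,\qquad R_j^2=(6/5)^{J-j}R^2,\\
n_j=\Big\lceil\max\Big\{\frac{\sigma^2}{m\nu^2R_j^2},\ \frac1{m\lambda},\ Q^2\Big\}\Big\rceil .
\end{gather*}
Its first loop finds a base point, and its second loop adjusts $a$. All random choices are independent.

\begin{algorithm}[ht]
\caption{Bootstrap Halpern Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$ (anchor), $\eps$ (accuracy), $m$ (admissible block size)
\State $y\gets x_0$
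\For{$j=1,\dots,J$}
\State $a\gets$ mean of $mn_j$ fresh samples of $A_\xi(y)$
\State $y\gets\Hal_\nu(y;y,a)$
\EndFor
\State $a\gets0$
\For{$j=1,\dots,J$}
\State let each of $X_1,\dots,X_{n_j}$ be the mean of $m$ fresh samples of $A_\xi(y)$
\State $\hat v_0=\Hal_\lambda(x_0;y,a)$
\For{$k=0,\dots,K+1$}
\State draw uniform signs $r_{k,1},\dots,r_{k,n_j}\in\{-1,1\}$
\State $\hat v_{k+1}=\Hal_\nu\big(\hat v_k;\,y,\,a+n_j^{-1}\sum_l r_{k,l}(X_l-a)\big)$
\EndFor
\State draw $k$ uniformly from $\{2,\dots,K+1\}$
\State $a'=\frac12\big(a+n_j^{-1}\sum_lX_l\big)$, \quad $z=\Hal_{\nu/2}(\hat v_k;y,a')$
\State $a\gets a'+\frac\nu2(z-\hat v_k)$
\EndFor
\State \Return $\hat x=\Hal_\lambda(x_0;y,a)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
Throughout this section, $\eps$ is smaller than an absolute constant $\eps_0$. By \eqref{eq:ident}, we may therefore assume that $Q$ exceeds any given absolute constant.

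We first show that Algorithm~\ref{alg:sub} approximately projects a displaced anchor onto $F$.

\begin{lemma}\label{lem:sub}
Fix $v,y,a$, let $z=\Hal_\mu(v;y,a)$, and put
\[
e=a-A(y),\qquad u=v-e/\mu,\qquad s=\mu\,d_F(v)+\|e\| .
\]
Then
\begin{equation}\label{eq:sub}
\E\|z-Pu\|^2\le\frac{5s\omega(s)+V(y)}{\mu},\qquad \E V(z)\le\frac{V(y)}3+7s\omega(s).
\end{equation}
If $z'=\Hal_\mu(v';y,a')$ uses the same samples and the same index $I$, then, with $\vartheta=(1+\mu)^{-I}$,
\begin{equation}\label{eq:stab}
\|z-z'\|^2\le\vartheta\|v-v'\|^2+(1-\vartheta)\|v-v'-(a-a')/\mu\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar z$ be the fixed point of the contraction $(\mu u+T)/(1+\mu)$, so that $A(\bar z)=\mu(u-\bar z)$. Monotonicity of $A$ gives $\ip{u-\bar z}{\bar z-Pu}\ge0$. Hence $\|u-\bar z\|\le d_F(u)\le s/\mu$. It follows that
\[
\|A(\bar z)\|\le s,\quad d_F(\bar z)\le\omega(s),\quad V(\bar z)\le2s\omega(s),\quad \|v-\bar z\|\le2s/\mu .
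\]
The same monotonicity inequality gives
\begin{equation}\label{eq:mismatch}
\|\bar z-Pu\|^2\le\ip{u-Pu}{\bar z-Pu}\le\ip{u-Pu}{\bar z-P\bar z}\le s\omega(s)/\mu .
\end{equation}

Condition on $z_i$, and put $\beta_i=\Var_\xi[T_\xi(z_i)-T_\xi(\bar z)]$ and $M=V(\bar z)+V(y)$. The vector $(1+\mu)(z_{i+1}-\bar z)$ has mean $T(z_i)-T(\bar z)$. By (A1), the squared norm of this mean is at most $\|z_i-\bar z\|^2-\beta_i$. The variance of the vector is
\[
\tfrac1{30}\Var_\xi[A_\xi(z_i)-A_\xi(y)]\le\tfrac1{10}(\beta_i+M).
\]
Writing $E_i=\E\|z_i-\bar z\|^2$, we obtain
\begin{equation}\label{eq:rec}
(1+\mu)^2E_{i+1}\le E_i-0.9\,\E\beta_i+0.1M .
\end{equation}
Since $(1+\mu)^{-2\ell}\le\mu$ and $4s^2\le s\omega(s)$, this implies
\[
E_i\le\big(s\omega(s)+0.05M\big)/\mu\qquad(i\ge\ell).
\]
Together with \eqref{eq:mismatch}, this proves the first bound in \eqref{eq:sub}.

Summing \eqref{eq:rec} over $\ell\le i<2\ell$ and using $\ell\ge1/\mu$ gives $0.9\,\E\beta_I\le s\omega(s)+0.15M$. The second bound follows because $V(z_i)\le2\beta_i+2V(\bar z)$.

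Finally, each $\bar T_i$ is nonexpansive, so
\[
(1+\mu)\|z_{i+1}-z'_{i+1}\|\le\|z_i-z_i'\|+\mu\|v-v'-(a-a')/\mu\| .
\]
Induction and convexity of the square give \eqref{eq:stab}.
\end{proof}

We record \eqref{eq:sub} at the scales used by the algorithm. Put
\[
U=V/\lambda,\qquad \Sigma=d_F(v)^2+\|e\|^2/\nu^2+R^2 .
\]
Concavity and \eqref{eq:ident} give $s\omega(s)\le\lambda(s^2/\nu^2+R^2)$ for all $s\ge0$. Hence, for $\mu\in\{\nu/2,\nu\}$,
\begin{equation}\label{eq:nu}
\E\|z-Pu\|^2\le\frac{20}{Q}\big(\Sigma+U(y)\big),\qquad \E U(z)\le\frac{U(y)}3+14\Sigma .
\end{equation}
For $\mu=\lambda$ and $v=x_0$, we have $s\omega(s)\le(\lambda+\|e\|)^2\omega(\lambda)/\lambda$, and so
\begin{equation}\label{eq:lam}
\E\|z-P(x_0-e/\lambda)\|^2\le10\big(\eps^2+\|e\|^2/\nu^2\big)+U(y).
\end{equation}
For random inputs, these bounds are applied conditionally on the inputs.

Next, we show that the first loop produces a good base point.

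\begin{lemma}\label{lem:base}
After the first loop of Algorithm~\ref{alg:main}, $\E[U(y)+d_F(y)^2]\le CR^2$.
\end{lemma}

\begin{proof}
In round $j$, given $y$, the choice of $n_j$ ensures that
\[
\frac{\E\|e\|^2}{\nu^2}\le\frac{2(\sigma^2+V(y))}{mn_j\nu^2}\le2R_j^2+\frac{2U(y)}{Q^2}.
\]
Let $\Phi_j$ be the value of $\E[U(y)+28d_F(y)^2]$ after round $j$. Since $d_F(z)\le\|z-Pu\|$ and $Q$ is large, \eqref{eq:nu} gives $\Phi_j\le\frac23\Phi_{j-1}+CR_j^2$. Also $\Phi_0\le C/\lambda$. The claim follows from
\begin{equation}\label{eq:geom}
(2/3)^J\le\lambda^4\le\lambda^2R^2,\qquad \sum_{j=1}^J(2/3)^{J-j}R_j^2\le5R^2 ,
\end{equation}
where we used $R^2\ge\eps^3\ge\lambda^2$.
\end{proof}

From now on, $y$ is this base point. We describe an estimate $a$ by its scaled error $h=(a-A(y))/\nu$, which the algorithm does not know. The damage done by $h$ is measured by
\[
\Gamma(h)=\sup_{p\in F}\Big\{\ip h{\xs-p}-\frac{\|p-\xs\|^2}{100K}\Big\},\qquad 0\le\Gamma(h)\le25K\|h\|^2 .
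\]
Indeed, let $p=P(x_0-Qh)$. Firm nonexpansivity gives
\[
\|p-\xs\|^2\le Q\ip h{\xs-p}\le Q\Gamma(h)+\tfrac12\|p-\xs\|^2 ,
\]
and therefore
\begin{equation}\label{eq:damage}
\|P(x_0-Qh)-\xs\|^2\le2Q\,\Gamma(h).
\end{equation}
Our sample budget corresponds to $\|h\|\approx R$, for which the trivial bound on $\Gamma(h)$ is of order $QR^2$. The following lemma removes the factor $Q$.

\begin{lemma}\label{lem:round}
Let $h$ and $h_+$ be the scaled errors before and after round $j$ of the second loop. Put $H=\E\|h\|^2$ and $G=\E\Gamma(h)$. Then
\[
\E\|h_+\|^2\le0.6H+CR_j^2,\qquad \E\Gamma(h_+)\le0.6G+C(H+R_j^2).
\]
\end{lemma}

\begin{proof}
Write $Z=H+R_j^2$ and $n=n_j$. Lemma~\ref{lem:base} gives $\E U(y)\le CZ$.

\emph{Step 1: the simulated noise.}
Apply the coupling in the definition of admissibility to each block of samples. This gives $X_l=A(y)+\eta_l+\theta_l$, where the $\eta_l$ are i.i.d., symmetric and independent of everything before round $j$. Given that history, the $\theta_l$ are independent and centered, and
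\[
\E\|\eta_l\|^2\le\frac{4\sigma^2}m,\qquad \E\|\theta_l\|^2\le\frac2m\Big(V(y)+\frac{\sigma^2}{Q^2}\Big).
\]
Define
\begin{align*}
w&=\frac1{n\nu}\sum_l\eta_l, & \hat w&=\frac1{n\nu}\sum_l(X_l-A(y)),\\
w_k&=\frac1{n\nu}\sum_lr_{k,l}\eta_l, & \hat w_k&=\frac1{n\nu}\sum_lr_{k,l}(X_l-a).
\end{align*}
We have $\hat w_k-w_k=n^{-1}\sum_lr_{k,l}(\theta_l/\nu-h)$. The three lower bounds on $n$ therefore give
\begin{equation}\label{eq:noise}
\E\|w\|^2=\E\|w_k\|^2\le4R_j^2,\qquad \E\|\hat w-w\|^2+\E\|\hat w_k-w_k\|^2\le CZ/Q^2 .
\end{equation}
By symmetry, we can write $\eta_l=r_l\eta_l'$ with uniform signs $r_l$ independent of the $\eta'_l$. The sign vectors $(r_l)_l$, $(r_{0,l}r_l)_l$, $(r_{1,l}r_l)_l,\dots$ are independent and uniform. Hence, given $(\eta'_l)$, the vectors $w,w_0,w_1,\dots$ are i.i.d.\ and centered.

\emph{Step 2: an ideal chain.}
Set $v_0=\hat v_0$ and $v_{k+1}=\Hal_\nu(v_k;y,a+\nu w_k)$, using the same inner randomness as for $\hat v_{k+1}$. Define points of $F$ by
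\[
p_0=P(x_0-Qh),\qquad p_{k+1}=P(v_k-h-w_k).
\]
The point $p_k$ depends on the blocks and signs of this round only through $w_0,\dots,w_{k-1}$. By Step 1,
\begin{equation}\label{eq:exch}
(h,p_k,w)\ \text{and}\ (h,p_k,w_k)\ \text{have the same law},\qquad \E[w_k\mid h,p_k]=0 .
\end{equation}
Since $\eps^2=QR^2$, bound \eqref{eq:lam} gives $\E\|v_0-p_0\|^2\le CQZ$. Bound \eqref{eq:nu} gives
\[
\E\|v_{k+1}-p_{k+1}\|^2\le\frac CQ\big(\E\|v_k-p_k\|^2+Z\big).
\]
Thus $\E\|v_1-p_1\|^2\le CZ$, and
\begin{equation}\label{eq:vp}
\E\|v_k-p_k\|^2\le CZ/Q\qquad(k\ge2).
\end{equation}
The signs at step $k$ are fresh, so $\hat w_k-w_k$ is centered given $\hat v_k$ and $v_k$. Taking expectations in \eqref{eq:stab} gives
\[
\E\|\hat v_{k+1}-v_{k+1}\|^2\le\E\|\hat v_k-v_k\|^2+\E\|\hat w_k-w_k\|^2 .
\]
By \eqref{eq:noise},
\begin{equation}\label{eq:vv}
\E\|\hat v_k-v_k\|^2\le CZ/Q\qquad(k\le K+1).
\end{equation}

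\emph{Step 3: the normal vectors along the chain.}
Let $g(u)=\ip{u-Pu}{Pu-\xs}\ge0$. Expanding the square shows that
\[
\|Pu-\xs\|^2+2g(u)\le\|u-\xs\|^2 .
\]
Put $u_k=p_k-h-w_k$, $g_k=\E g(u_k)$ and $D_k=\E\|p_k-\xs\|^2$. By \eqref{eq:exch} and the definition of $\Gamma$,
\begin{align*}
\E\|Pu_k-\xs\|^2+2g_k&\le D_k+2\,\E\ip h{\xs-p_k}+H+4R_j^2\\
&\le\Big(1+\frac{2}{100K}\Big)D_k+2G+4Z .
\end{align*}
Moreover, $\|p_{k+1}-Pu_k\|\le\|v_k-p_k\|$. For $k\ge2$, Young's inequality and \eqref{eq:vp} give
\[
D_{k+1}\le\Big(1+\frac1{100K}\Big)\E\|Pu_k-\xs\|^2+CZ .
\]
Consequently,
\begin{equation}\label{eq:tele}
D_{k+1}+2g_k\le\exp(0.03/K)\,(D_k+2G)+CZ\qquad(k\ge2).
\end{equation}
For the first two steps, we use \eqref{eq:damage} and
$\|p_{k+1}-\xs\|\le\|p_k-\xs\|+\|v_k-p_k\|+\|h+w_k\|$. They give
\[
D_2\le2D_0+CQZ\le4QG+CQZ\le0.2KG+CKZ .
\]
Iterating \eqref{eq:tele} yields $2\sum_{k=2}^{K+1}g_k\le\exp(0.03)(D_2+2KG)+CKZ$. Hence
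\begin{equation}\label{eq:avg}
\frac1K\sum_{k=2}^{K+1}g_k\le1.2G+CZ .
\end{equation}

\emph{Step 4: halving.}
Now let $k$ be the random index drawn by the algorithm. Since $a'-A(y)=\frac\nu2(h+\hat w)$, the displaced anchor in the run of $\Hal_{\nu/2}$ is $\hat u=\hat v_k-h-\hat w$. The update of $a$ says exactly that
\[
h_+=\tfrac12(z-\hat u).
\]
Put $u=p_k-h-w$. By \eqref{eq:noise}, \eqref{eq:vp} and \eqref{eq:vv}, we have $\E\|\hat u-u\|^2\le CZ/Q$. The same bounds and \eqref{eq:nu} give $\E\|z-P\hat u\|^2\le CZ/Q$. Since $\Id-P$ is nonexpansive,
\[
h_+=-\tfrac12(u-Pu)+f,\qquad \E\|f\|^2\le CZ/Q .
\]
As $p_k\in F$, we have $\|u-Pu\|\le\|h+w\|$. Therefore
\[
\E\|h_+\|^2\le\tfrac12(H+4R_j^2)+CZ/Q ,
\]
which is the first assertion for large $Q$.

For every $p\in F$, we have $\ip{u-Pu}{p-\xs}\le g(u)$. Thus
\[
\Gamma(h_+)\le\tfrac12g(u)+25K\|f\|^2 .
\]
By \eqref{eq:exch}, $\E g(u)$ equals the left-hand side of \eqref{eq:avg}. This proves the second assertion.
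\end{proof}

\subsection{Convergence rate}
Lemmas~\ref{lem:sub}--\ref{lem:round} lead to the upper bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $\eps_0,C>0$ with the following property. For Problem~\ref{prob}, any $\eps\le\eps_0$ and any admissible $m$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\|\hat x-\xs\|^2\le C\eps^2 .
\]
Each sample is evaluated at no more than two points, and the number of calls is at most
\begin{equation}\label{eq:cost}
C\Big(\frac{\sigma^2}{\delta^2}+\frac{\log^2(1/\lambda)}{\lambda}+mQ^2\log\frac1\lambda\Big).
\end{equation}
For symmetric noise, one can take $m=1$ and omit the last term.
\end{theorem}

\begin{proof}
Let $C_1$ be the constant in the second inequality of Lemma~\ref{lem:round}. Let $\Psi_j$ be the value of $\E[\Gamma(h)+15C_1\|h\|^2]$ after round $j$. Then $\Psi_j\le\frac23\Psi_{j-1}+CR_j^2$.

Initially $\|h\|=\|A(y)\|/\nu\le2d_F(y)/\nu$, so Lemma~\ref{lem:base} gives $\Psi_0\le CKR^2/\nu^2\le C\lambda^{-2}$. By \eqref{eq:geom}, $\Psi_J\le CR^2$. Now \eqref{eq:lam}, \eqref{eq:damage} and Lemma~\ref{lem:base} give
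\[
\E\|\hat x-\xs\|^2\le C(\eps^2+QR^2)\le C\eps^2 .
\]

The batches at $y$ use $2\sum_jmn_j\le12\sigma^2/\delta^2+CJ(\lambda^{-1}+mQ^2)$ calls. In each round, the runs of Algorithm~\ref{alg:sub} use at most
\[
C(\lambda^{-1}+K/\nu)\log(1/\lambda)\le C\lambda^{-1}\log(1/\lambda)
\]
calls. This proves \eqref{eq:cost}. The last statement follows from $Q^2\le\eps^{-2}\le1/\lambda$.
\end{proof}

\section{Lower Bounds}

\subsection{A mapping with a hidden nearest fixed point}
We work in $\RR\times\RR^n\times\RR^n$, with points $x=(\tau,y,z)$ and anchor $x_0=(\frac12,0,0)$. Let $\eps\le1/4$. Choose $s\in(0,\lambda]$ and $\rho\in(0,1/8]$ such that
\begin{equation}\label{eq:rho}
64\rho^2\lambda\eps^2\le s\omega(s),
\end{equation}
and put
\[
L=\eps/8,\qquad r=\eps L=8L^2,\qquad b=\omega(s)/64,\qquad Y=[0,r]\times B_{\rho L}(0).
\]
The reference mapping is $S(x)=P_{Y\times B_b(0)}(\tau-\lambda,y,z)$. Given unit vectors $u,u'\in\RR^n$, let $c=(0,\lambda\eps u,su')$. We call $x$ \emph{uninformed} if
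\[
|\ip uy|\le\rho\|y\|\quad\text{and}\quad|\ip{u'}z|\le\tfrac12\|z\| .
\]

\begin{lemma}\label{lem:hard}
For all unit vectors $u,u'$, there is a convex function $f$ with $1$-Lipschitz gradient such that $T=\Id-\nabla f$ is nonexpansive and satisfies (A2) and (A4). Moreover, every uninformed $x$ satisfies
\[
T(x)=S(x)+c\qquad\text{and}\qquad\|x-\xs\|\ge\eps/17 .
\]
\end{lemma}

\begin{proof}
\emph{Construction.}
Let $p=(r,Lu)$, $Y_u=\operatorname{conv}(Y\cup\{p\})$, $W=Y_u\times B_b(0)$, and
\[
F_1=\{(\tau,y)\in Y_u:\ \tau\le\eps(\ip uy+\rho^2L)\}.
\]
This set contains $(0,0)$ and $p$. Write $d_1(x)=d_{F_1}(\tau,y)$ and $d_2(x)=\|z-bu'\|$. Define
\begin{align*}
\phi(x)&=\lambda\tau-\lambda\eps(\ip uy+\rho^2L)+s(b-\ip{u'}z),\\
\psi&=\max\{\phi,\ \lambda d_1+\tfrac s8d_2\}+\iota_{W\cap\{d_1\le r\}} .
\end{align*}
The function $\psi$ is closed, convex and nonnegative, and it vanishes exactly on $F_1\times\{bu'\}$. Set
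\[
T(x)=\prox_\psi(x-c)+c .
\]
Then $T$ is nonexpansive, $\Id-T$ is the gradient of a translate of the Moreau envelope of $\psi$, and $F=c+F_1\times\{bu'\}$.

\emph{The error bound.}
Let $t=\|x-T(x)\|$, and evaluate $d_1,d_2$ at $q=\prox_\psi(x-c)$. Then $d_F(x)\le t+d_1+d_2$, with $d_1\le r$ and $d_2\le2b$. Since $\psi$ has a subgradient of norm $t$ at $q$,
\[
\lambda d_1+\tfrac s8d_2\le\psi(q)\le t(d_1+d_2).
\]
If $t<s/8$, this forces $d_1=d_2=0$. If $t\le\lambda/2$, it forces $d_1\le d_2$. Therefore
\[
d_F(x)\le t+4b\,\mathbf 1_{t\ge s/8}+r\,\mathbf 1_{t>\lambda/2}.
\]
We have $t\le\omega(t)/4$, and concavity gives $4b\le\omega(s/8)/2$ and $r\le\omega(\lambda/2)/4$. This proves (A4). The fixed point $c+(0,0,bu')$ is within distance $1$ of $x_0$, which proves (A2).

\emph{Values at uninformed points.}
The function $\phi$ is affine with gradient $(\lambda,0,0)-c$. Hence
\[
\prox_{\phi+\iota_W}(x-c)=P_W(\tau-\lambda,y,z).
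\]
Let $x$ be uninformed, let $S(x)=(\bar\tau,\bar y,\bar z)$, and put $(n_\tau,n_y)=(\tau-\lambda-\bar\tau,\,y-\bar y)$. The vectors $\bar y$ and $n_y$ are nonnegative multiples of $y$. Thus
\[
\ip{(n_\tau,n_y)}p\le r\max\{n_\tau,0\}+\rho L\|n_y\|=\max_Y\ip{(n_\tau,n_y)}{\cdot\,}=\ip{(n_\tau,n_y)}{(\bar\tau,\bar y)} .
\]
So adding $p$ to $Y$ does not change the projection, and $\prox_{\phi+\iota_W}(x-c)=S(x)$.

Since $|\ip u{\bar y}|\le\rho^2L$, we have $(0,\bar y)\in F_1$. Hence $d_1\le\bar\tau\le r$ at $S(x)$. Also $\ip{u'}{\bar z}\le b/2$, and \eqref{eq:rho} says that $2\lambda\eps\rho^2L\le sb/4$. At $S(x)$, therefore,
\[
\phi\ge\lambda\bar\tau-2\lambda\eps\rho^2L+\tfrac12sb\ge\lambda d_1+\tfrac14sb\ge\lambda d_1+\tfrac s8d_2 .
\]
We conclude that $\psi\ge\phi+\iota_W$ everywhere, with equality at $S(x)$. It follows that $\prox_\psi(x-c)=S(x)$.

\emph{The nearest fixed point.}
We have $\xs=c+(\tau^*,y^*,bu')$, where $(\tau^*,y^*)=P_{F_1}(\frac12,-\lambda\eps u)$. By rotational symmetry, $y^*$ is a multiple of $u$. Comparison with $p\in F_1$ gives
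\[
(r-\tau^*)(1-r-\tau^*)\le(L+\lambda\eps)^2 .
\]
Since $\lambda\eps\le L/8$ and $0\le\tau^*\le r\le1/128$, we get $r-\tau^*\le2L^2=r/4$. The constraint defining $F_1$ then gives $\ip u{y^*}\ge\frac34L-\rho^2L\ge L/2$.

So the middle block of $\xs$ is a multiple of $u$ of length at least $L/2$. Its distance from any $y$ with $|\ip uy|\le\rho\|y\|$ is at least $\frac L2\sqrt{1-\rho^2}\ge\eps/17$.
\end{proof}

\subsection{Optimality of the bootstrap Halpern algorithm}

\begin{theorem}\label{thm:lower}
Let $\eps\le1/4$ and $1\le N\le\sigma^2/(512\delta^2)$. For all sufficiently large $n$, the following holds in dimension $2n+1$. If an algorithm draws at most $N$ samples and makes at most $\exp(n/(1000Q))$ calls, then
\[
\E\|\hat x-\xs\|\ge\eps/20
\]
for some instance of Problem~\ref{prob}. The instance has the form $T_\xi=\Id-\nabla f+\xi$, where $f$ is convex with $1$-Lipschitz gradient and $\xi$ is a centered Gaussian vector with known covariance.
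\end{theorem}

\begin{proof}
Take $s=\delta$ and $\rho=1/(8\sqrt Q)=\lambda\eps/(8\delta)$. Then \eqref{eq:rho} holds by \eqref{eq:ident}. Draw $u,u'$ independently and uniformly from the unit sphere, and let $T$ be given by Lemma~\ref{lem:hard}. Let $T_\xi=T+\xi$, where the first coordinate of $\xi$ is zero and the others are independent with law $\mathcal N(0,\sigma^2/(2n))$. Assumptions (A1)--(A4) hold.

Put $X_i=c+\xi_i$ for $i\le N$. Consider the simulated run in which a call to sample $i$ at $x$ is answered by $S(x)+X_i$. Its query points and output depend only on $X_1,\dots,X_N$ and the algorithm's own randomness. If all these points are uninformed, then by induction the simulated run is the true run, and its error is at least $\eps/17$. It suffices to show that this event has probability tending to $1$ as $n\to\infty$, uniformly over algorithms.

Let $(0,\bar y,\bar z)$ be the mean of the $X_i$. The deviations of the $X_i$ from this mean are independent of $(u,u',\bar y,\bar z)$. Write
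\[
u=\alpha\,\bar y/\|\bar y\|+\sqrt{1-\alpha^2}\,u^\perp ,\qquad u^\perp\perp\bar y .
\]
By rotational invariance, given the data, $u^\perp$ is uniform on the unit sphere of $\bar y^\perp$. By the law of large numbers,
\[
\alpha\ \longrightarrow\ \frac{\lambda\eps}{\sqrt{\lambda^2\eps^2+\sigma^2/(2N)}}<\frac{\lambda\eps}{16\delta}=\frac\rho2
\]
in probability. For each point $(\tau,y,z)$ of the simulated run, the spherical cap bound gives
\[
\mathrm P\big(|\ip{u^\perp}y|>\tfrac\rho2\|y\|\big)\le2\exp\big(-(n-1)\rho^2/8\big).
\]
The same argument applies to $u'$ and $\bar z$. In that case the limiting correlation is less than $1/16$.

By a union bound, the probability that some point fails to be uninformed is at most
\[
o(1)+4\Big(\exp\frac{n}{1000Q}+1\Big)\exp\Big(-\frac{n-1}{512Q}\Big),
\]
where the term $o(1)$ does not depend on the algorithm. This tends to zero. The error bound thus holds on average over $(u,u')$, and hence for some $(u,u')$.
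\end{proof}

The next proposition shows that the factor $Q$ is lost if either the second evaluation or the condition on the noise is removed. Recall that $\sigma^2/(\lambda\eps)^2=Q\sigma^2/\delta^2$.

\begin{proposition}\label{prop:need}
Let $\eps\le1/4$ and $1\le N\le\sigma^2/(64\lambda^2\eps^2)$. There is a dimension in which an algorithm making at most $N$ calls has worst-case mean error at least $\eps/32$, in each of the following cases:
\begin{enumerate}
\item[(i)] the algorithm is one-point and the noise is additive and Gaussian;
\item[(ii)] the algorithm is arbitrary and the noise is restricted only by (A3).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Work in $\RR\times\RR^n$ with $n\ge32\eps^{-2}$ and $x_0=(\frac12,0)$. Keep $L$ and $r$ as above, and let $W=[-r,r]\times B_L(0)$. For a unit vector $u$, put
\[
\psi_u=\iota_W+\lambda\max\{\tau-\eps\ip uy,0\},\qquad T_u=\prox_{\psi_u}.
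\]
Then $F=W\cap\{\tau\le\eps\ip uy\}$ and $\xs=(r,Lu)$. Lowering $\tau$ shows that $\lambda d_F\le\psi_u\le2\lambda r$ on $W$. As in Lemma~\ref{lem:hard}, a residual $t$ therefore implies $d_F\le t+2r\mathbf 1_{t\ge\lambda}\le\omega(t)$.

The optimality condition for the proximal point gives $T_u(x)=P_W(x-\vartheta\lambda(1,-\eps u))$ for some $\vartheta\in[0,1]$. Since $W$ is a product, $T_u(x)$ differs from $P_W(x)$ by at most $\lambda$ in the first block and by at most $\lambda\eps$ in the second.

Add Gaussian noise with covariance $\operatorname{diag}(\frac{\sigma^2}2,\frac{\sigma^2}{2n}I_n)$. The Kullback--Leibler divergence of one answer from the corresponding answer for $P_W$ is at most
\[
(\lambda^2+n\lambda^2\eps^2)/\sigma^2\le2n\lambda^2\eps^2/\sigma^2 .
\]
Each call has fresh noise, so the chain rule bounds the divergence of the whole transcript by $n/32$.

By the Gilbert--Varshamov bound, there is a set of at least $\exp(n/8)$ unit vectors with mutual distances at least $1$. For $u$ uniform on this set, Fano's inequality gives $\|\hat x-\xs\|\ge L/2$ with probability at least $1-(n/32+\log2)/(n/8)\ge1/2$.

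(ii) Use Lemma~\ref{lem:hard} with $s=\lambda\eps$, with $\rho$ small enough for \eqref{eq:rho}, and with uniform random $u,u'$. Let $T_\xi=T-c+4Nc$ with probability $1/(4N)$, and $T_\xi=T-c$ otherwise. The variance is at most $4N\|c\|^2=8N\lambda^2\eps^2\le\sigma^2$.

With probability at least $3/4$, all samples used equal $T-c$, which agrees with $S$ at uninformed points. The run answered by $S$ is independent of $u,u'$. Its query points and output are therefore uninformed with probability tending to $1$ as $n\to\infty$. The mean error is at least $(3/4-o(1))\eps/17$.
\end{proof}

\subsection{Concrete convergence rates}
Let $\gamma\in(0,1]$ and $\kappa\ge4/\gamma$. Take $\omega(t)=\kappa t^\gamma$ on $[0,1]$, continued by its tangent line. Then
\[
\lambda=(\eps^2/\kappa)^{1/\gamma},\qquad \delta=\lambda\eps^{2/(3+\gamma)},\qquad Q=\eps^{-2(1+\gamma)/(3+\gamma)} .
\]
Let $N(\eps)$ be the least number of calls that suffices, in every dimension, to guarantee $\E\|\hat x-\xs\|\le\eps$ for all instances of Problem~\ref{prob} with symmetric noise. We apply Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:need}(i) with constant multiples of $\eps$, and note that $\lambda^{-1}\log^2(1/\lambda)=o(\delta^{-2})$. This gives the following result.

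\begin{corollary}\label{cor}
Let $\sigma>0$. For all sufficiently small $\eps$,
\[
N(\eps)\asymp\sigma^2\kappa^{2/\gamma}\,\eps^{-\frac4\gamma-\frac4{3+\gamma}},
\]
with constants depending only on $\gamma$. One-point algorithms, including \eqref{eq:MBH} with any step and batch sizes, need $\Omega(\sigma^2\kappa^{2/\gamma}\eps^{-4/\gamma-2})$ calls.
\end{corollary}

For a linear error bound and $\|x_0-\xs\|\le D$, rescaling gives the optimal cost $\Theta(\kappa^2\sigma^2D^3\eps^{-5})$. One-point algorithms need $\Omega(\kappa^2\sigma^2D^4\eps^{-6})$ calls.

The upper bound of Corollary~\ref{cor} extends to the asymmetric examples of Section~\ref{sec:examples}. There $m=O(Q^2\log^2Q)$, and $Q^4\le\lambda^{-2}\le\eps\delta^{-2}$. So the last term of \eqref{eq:cost} is $o(\delta^{-2})$. For (E2) with fixed $\chi$, this holds uniformly in the dimension. For (E3), which includes the finite families of \cite{iiduka}, the dimension affects only how small $\eps$ must be.

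\section{Conclusion and Future Work}
We determined the leading-order cost of finding the nearest fixed point of a mean of nonexpansive mappings under an error bound and symmetric noise. The mini-batch Halpern algorithm misses this cost by a polynomial factor. The bootstrap Halpern algorithm attains it with two evaluations per sample, and further evaluations do not reduce it.

Several questions remain. Algorithm~\ref{alg:main} needs $\omega$, $\sigma$ and a bound on the initial distance, and an adaptive version would be valuable. We have not optimized its constants or its lower-order terms, and we have not tested it numerically. The lower bounds use high dimension, so better rates may be possible when $d$ is small. Finally, the optimal exponent for symmetric noise with infinite variance is open.

\end{document}
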